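# Super-resolution from few samples and virtual collisions of point sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spike train with $d$ nodes in $[0,T]$, of which $p$ form a cluster below the Rayleigh limit, is to be recovered from only $N$ noisy samples of its Fourier transform in $[-\Omega,\Omega]$. We ask how much accuracy is lost, compared with knowing the whole band, when the samples are placed as well as possible. Put $n=\Omega T$. For samples fixed in advance the loss is about $n^{(d-p)/N}$. Thus $(1+o(1))(d-p)\log n/\log K+O(d^3)$ samples are necessary and sufficient to come within a large factor $K$ of the minimax rates. For separated nodes, the largest tolerable noise is about $n^{-(2d-1)/N}$. Adaptive sampling raises this level to about $n^{-d/N}$, which is optimal, and removes the loss. Three rounds suffice. The main tool is a Turán-type inequality on $N$-point sets with an asymptotically sharp exponent.

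## 1. Introduction

### 1.1. Super-resolution from finitely many samples

Write $e(t)=\exp(2\pi\mathrm i t)$, and consider a signal and its spectrum,
$$F(x)=\sum_{j=1}^d a_j\delta(x-x_j),\qquad \widehat F(s)=\sum_{j=1}^d a_je(-x_js),\qquad a_j\in\mathbb C,\ x_j\in[0,T].$$
The task is to estimate the amplitudes $a_j$ and the nodes $x_j$ from values of $\widehat F$ in $[-\Omega,\Omega]$, each known up to an error $\epsilon$.

Batenkov, Goldman and Yomdin [1] found the minimax errors when the whole band is available. Suppose that $p$ nodes form a cluster with spacing $\Delta$, and put $\mathrm{SRF}=(\Omega\Delta)^{-1}$. Then the cluster amplitudes can be found with error of order $\mathrm{SRF}^{2p-1}\epsilon$, and the other amplitudes with error of order $\epsilon$.

The local estimates in [1] use only $2d$ equispaced samples. However, their spacing (the decimation rate) depends on the unknown signal, and an unbounded supply of further rates is used to exclude aliased solutions. This suggests our question: *what is the price of having only $N$ samples, and how much of it is due to choosing them before seeing any data?*

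### 1.2. Aliasing and virtual collisions

Let $n=\Omega T$ be the number of Rayleigh lengths in the field of view. Given any sample points $s_1,\dots,s_N$, Dirichlet's approximation theorem supplies a distance $x$, between $1/\Omega$ and $T$, for which all the phases $e(xs_l)$ agree up to about $n^{-1/(N-1)}$. On these samples the well-separated nodes $0,x,2x,\dots$ behave like a cluster with super-resolution factor $n^{1/(N-1)}$. We call this a *virtual collision*.

A configuration built from $r$ unrelated distances can be chosen in about $n^r$ ways, so it might be expected to do more harm. We prove that, for random samples and to leading order, it cannot.

### 1.3. Main contributions

Fix $d$. In this summary $X\approx n^{\beta/N}$ means that $\log X=(\beta+o(1))\frac{\log n}{N}$ as $N$ and $\frac{\log n}N$ tend to infinity.

1. **Exponential sums.** On the best $N$-point set $S$, the optimal constant in $\max_{[-1,1]}|f|\le K\max_S|f|$, for $k$-term sums with frequencies in $[0,n]$, is $K\approx n^{(k-1)/N}$. No separation is assumed. If the frequencies occupy only $q$ unit intervals, of unknown location, then $K\approx n^{(q-1)/N}$ (Theorem 2.4).
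2. **Fixed samples.** The minimax rates of [1] deteriorate by a factor $\approx n^{(d-p)/N}$ in the worst coordinate. A cluster thus costs as much as a single source, whatever its size and its $\mathrm{SRF}$. Separated nodes can be located up to the noise level $\approx n^{-(2d-1)/N}$ and no further (Theorems 2.5 and 2.6).
3. **Adaptive samples.** For separated nodes the critical noise level is $\approx n^{-d/N}$, and below it the loss is bounded. For $2\le p<d$, the number of samples needed for a bounded loss is of order $(d-p)\log n/\log(1/\epsilon)$, up to an additive constant (Theorem 2.8).

### 1.4. Related work and discussion

The minimal sampling rate for the minimax bounds is raised, and left open, in [1, Remark 5.1]. De-aliasing by additional sampling rates is developed in [5]. The decimated Prony method [10] is proved optimal for a single cluster, using on the order of $n$ rates. Adaptively chosen rates are used for phase estimation in [11].

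Nazarov's form of Turán's lemma [12] concerns sets of positive measure. Friedland and Yomdin [8] extended it to finite sets, but their bound is void unless the number of points is at least of order $n$.

The closest sampling results concern Fourier-sparse interpolation without a frequency gap [3, 4, 2]. They achieve a constant loss in $L_2$ with $\mathrm{poly}(k)\log n$ samples [4], and recently with $O(k^2\log^2(kn))$ samples [2]. See [9] for the on-grid analogue. So the sufficiency of $O_d(\log n)$ samples for a bounded loss is not new, and we do not improve the dependence on $k$ when the loss is an absolute constant. Our contribution is the sharp trade-off between loss and number of samples, down to $N$ independent of $n$, together with the sharp gain from adaptivity. A direct union bound based on Nazarov's inequality gives the exponent $(k-1)^2/N$ in place of $(k-1)/N$.

Several ideas are borrowed. Finite differences as worst-case signals go back to Donoho [6]. Removing terms by differentiation, while controlling a logarithmic derivative, is Nazarov's method [12]. The adaptive scheme follows the idea of list decoding [7]. The new step is to differentiate along the torus on which the phases equidistribute. This removes $r$ terms at once, precisely when the union bound costs $n^r$.

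Our estimators return any signal consistent with the data, and we make no claim about running time. For the cluster coordinates alone we prove that a power of $n$ is lost, but we do not determine which power.

### 1.5. Organization of the paper

Section 2 states the results, and Section 3 collects the reductions. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Three auxiliary lemmas are proved in the appendices.

## 2. Minimax bounds for sampled super-resolution

### 2.1. Notation and preliminaries

Fix $1\le p\le d$ and $0<m<M$. The letters $c,C$ denote positive constants depending only on $d,m,M$, or only on $k$ in statements about $k$-term sums. Fix also $\rho\ge2$ and $0<c_0\le\frac14$ for which Theorem 2.2 below holds. In statements about signals we assume $n=\Omega T\ge 3d(\rho+1)$.

**Definition 2.1.** Let $0<2p\Delta\le h\le c_0/\Omega$. The class $U$ consists of the signals with $m\le|a_j|\le M$ and $0\le x_1<\dots<x_d\le T$ such that

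1. $x_p-x_1\le h$, and $x_{j+1}-x_j\ge\Delta$ for $j<p$;
2. $x_{j+1}-x_j\ge\rho/\Omega$ for $j\ge p$.

The *clumps* of a signal are the set $\{x_1,\dots,x_p\}$ and the $d-p$ remaining singletons. We put $\mathrm{SRF}=(\Omega\Delta)^{-1}$ for $p\ge2$, and $\mathrm{SRF}=1$ in the separated case $p=1$.

To each coordinate $P\in\{a_j,x_j\}$ we attach its full-band condition number:
$$\kappa_{a_j}=\begin{cases}\mathrm{SRF}^{2p-1},&j\le p,\\1,&j>p,\end{cases}\qquad \kappa_{x_j}=\frac1\Omega\begin{cases}\mathrm{SRF}^{2p-2},&j\le p,\\1,&j>p.\end{cases}$$

**Theorem 2.2** ([1, Theorem 2.6]). *Let $\rho$ be large enough and $c_0$ small enough, in terms of $d,m$. If $F,F'\in U$ and $|\widehat F-\widehat{F'}|\le t\le c\,\mathrm{SRF}^{1-2p}$ on $[-\Omega,\Omega]$, then $|P(F)-P(F')|\le C\kappa_Pt$ for every coordinate $P$.*

The cited theorem covers $p\ge2$. The easy case $p=1$ is verified in Section 3.

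Let $S\subset[-\Omega,\Omega]$ be finite. A signal $F\in U$ is *consistent* with data $\Phi:S\to\mathbb C$ if $|\widehat F-\Phi|\le\epsilon$ on $S$. The minimax error for the coordinate $P$ is
$$\mathcal E^P(\epsilon,S)=\inf_{\widetilde P}\ \sup\big\{|\widetilde P(\Phi)-P(F)|:\ F\in U\text{ consistent with }\Phi\big\},$$
where the infimum is over all functions $\widetilde P$ of the data.

**Proposition 2.3** (cf. [1, Proposition 2.4]). *Let $\omega$ be the supremum of $|P(F)-P(F')|$ over $F,F'\in U$ with $|\widehat F-\widehat{F'}|\le2\epsilon$ on $S$. Then $\omega/2\le\mathcal E^P(\epsilon,S)\le\omega$.*

*Proof.* For the upper bound, return any consistent signal. For the lower bound, both $F$ and $F'$ are consistent with $(\widehat F+\widehat{F'})/2$. ∎

### 2.2. Uniform estimates of the sampling loss

Let $I=[-1,1]$ and $\|f\|=\max_I|f|$. Denote by $\mathcal X(k,q,n)$ the set of sums $f(s)=\sum_j b_je(\xi_js)$ with at most $k$ terms, whose frequencies $\xi_j\in[0,n]$ can be covered by $q$ intervals of length one.

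**Theorem 2.4** (Turán-type inequality). *Let $k\ge2$, $1\le q\le k$, $n\ge k$ and $N_0=21k^3$.*

1. *For $N>N_0$ put*
$$\sigma=\frac{\log n}{N-N_0},\qquad K_q=(2+\sigma)^{C_*}\,n^{\frac{q-1}{N-N_0}},$$
*where $C_*=C_*(k)$ is large enough. With probability at least $1-e^{-N}$, a set $S$ of $N$ independent uniform points of $I$ satisfies*
$$\|f\|\le K_q\max_S|f|\qquad\text{for all }f\in\mathcal X(k,q,n).$$
2. *For every $S\subset I$ with $N\ge2$ points there is a nonzero $f\in\mathcal X(q,q,n)$ with $\|f\|\ge c\,n^{\frac{q-1}{N-1}}\max_S|f|$.*

In statements about $U$ we always take $k=2d$ and $q=d-p+1$.

**Theorem 2.5** (Upper bound). *Let $S$ consist of $N>N_0$ independent uniform points of $[-\Omega,\Omega]$. With probability at least $1-2e^{-N}$,*
$$\mathcal E^P(\epsilon,S)\le CK_q\,\kappa_P\,\epsilon\qquad\text{for all }P\text{ and all }\ \epsilon\le c\min\Big(\frac{\mathrm{SRF}^{1-p}}{K_{2q}},\frac{\mathrm{SRF}^{1-2p}}{K_q}\Big).$$

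**Theorem 2.6** (Lower bound). *Let $S\subset[-\Omega,\Omega]$ be any set of $N\ge2$ points.*

1. *If $j>p$ and $P\in\{a_j,x_j\}$, then $\mathcal E^P(\epsilon,S)\ge c\,n^{\frac{d-p}{N-1}}\kappa_P\,\epsilon$ for all sufficiently small $\epsilon$.*
2. *If $2\le p<d$, then $\mathcal E^{a_1}(\epsilon,S)\ge c\,n^{\frac1{2p(N-1)}}\,\mathrm{SRF}^{2p-1}\epsilon$ for all sufficiently small $\epsilon$.*
3. *If $p=1$, $M\ge4^dm$ and $\epsilon\ge Cn^{-\frac{2d-1}{N-1}}$, then $\mathcal E^{x_j}(\epsilon,S)\ge1/\Omega$ for all $j$.*

**Corollary 2.7.** *Let $p<d$. Let $N(K)$ be the least size of a set $S$ with $\mathcal E^P(\epsilon,S)\le K\kappa_P\epsilon$ for all $P$ and all sufficiently small $\epsilon$. As $K\to\infty$, uniformly in $\Omega,T,h,\Delta$,*
$$N(K)=(1+o(1))\,(d-p)\,\frac{\log n}{\log K}+O(d^3).$$

*Proof.* Theorem 2.6(1) gives $N(K)\ge(d-p)\log n/\log(K/c)$. Conversely, the solution of $C(2+\sigma)^{C_*}e^{(d-p)\sigma}=K$ is $\sigma=(1+o(1))\log K/(d-p)$. Apply Theorem 2.5 with $N=N_0+\lceil\log n/\sigma\rceil$. ∎

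An *adaptive scheme* is a deterministic procedure that chooses each sample point using the earlier answers. The answers may carry arbitrary errors of modulus at most $\epsilon$. A *round* is a batch of points chosen together.

**Theorem 2.8** (Adaptive sampling).

1. *For every $\gamma>0$ there are $c_\gamma,C_\gamma>0$, depending only on $\gamma,d,m,M$, with the following property. If $\epsilon\le c_\gamma\mathrm{SRF}^{1-2p}$, then a three-round scheme with at most*
$$(d-p+1+\gamma)\,\frac{\log n}{\log(\mathrm{SRF}^{1-p}/\epsilon)}+C_\gamma$$
*samples recovers every coordinate $P$ of every $F\in U$ with error at most $C\kappa_P\epsilon$.*
2. *Let $M\ge4^dm$ and $\epsilon\le1$. Put $q'=d$ if $p=1$, and $q'=d-p$ otherwise. An adaptive scheme that always finds $x_d$ with error less than $1/\Omega$ needs at least $q'\log(cn)/\log(C/\epsilon)$ samples in the worst case.*

For $p=1$ the two leading constants agree. In general, the denominator in (1) is at least $\frac12\log(1/\epsilon)$.

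## 3. Normalization

Replacing $x$ by $\Omega x$ and $s$ by $-s/\Omega$, we assume from now on that $\Omega=1$ and $T=n$. We identify a signal with $f(s)=\sum a_je(x_js)$ on $I$, and write $\mathbb E$ for the mean over $s\in I$.

We use the Turán–Nazarov inequality [12] in the following form. If $f$ has at most $k$ terms with real frequencies, $Q$ is an interval, and $E\subset Q$ has positive measure, then
$$\sup_Q|f|\le(C|Q|/|E|)^{k-1}\sup_E|f|.\tag{3.1}$$
In particular, $\{s\in I:|f(s)|\le t\|f\|\}$ has measure at most $Ct^{1/(k-1)}$, so
$$\mathbb E|f|^{-1/k}\le C\|f\|^{-1/k}.\tag{3.2}$$

For $j\le k$, let $\mathcal G_j$ be the set of sums $g$ with at most $j$ terms, frequencies in $[0,k]$, and $\|g\|\le1$. We call them *envelopes*. The next two lemmas are proved in Appendix A.

**Lemma 3.1.** *Let $f$ have at most $k$ terms, and let $Q$ be a closed interval of length at most $k$. Suppose that every frequency outside $Q$ is at distance at least $\frac14$ from $Q$. Then the part $f_Q$ of $f$ with frequencies in $Q$ satisfies $\|f_Q\|\le C\|f\|$.*

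**Lemma 3.2.** *Envelopes are $C$-Lipschitz on $I$. For $0<\delta\le1$, the set $\mathcal G_j$ splits into at most $C\delta^{-3j}$ classes of diameter at most $\delta$.*

Let $f\in\mathcal X(k,q,n)$ with $\|f\|=1$. Cut its ordered frequencies at all gaps longer than one. This gives $\mu\le q$ groups, and we let $y_\nu$ be the least frequency in group $\nu$. By Lemma 3.1, for a constant $c_1\le1$,
$$c_1f(s)=\sum_{\nu=1}^\mu g_\nu(s)e(y_\nu s),\qquad g_\nu\in\mathcal G_{k_\nu},\quad\sum_\nu k_\nu\le k.\tag{3.3}$$
We call the $y_\nu$ *carriers*. Any expression of the form on the right of (3.3), with $y\in[0,n]^\mu$ and all $k_\nu\ge1$, is a *configuration*.

**Lemma 3.3.** *Put $A=\mathrm{SRF}^{1-p}$, and let $f,f'\in U$.*

1. *The part of $f$ belonging to any one clump has norm at least $cA$.*
2. *There is a constant $c_2$ such that, if $\|f-f'\|\le c_2A$, the clumps of $f$ and $f'$ can be paired off at distances less than $\frac14$. In that case $f-f'\in\mathcal X(2d,q,n)$.*

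*Proof.* Only the cluster part $g$ needs an argument in (1). Let $\tau$ be translation by $1/p$. Evaluating $\prod_{j=2}^p(\tau-e(x_j/p))g$ at zero gives
$$|a_1|\prod_{j=2}^p|e(x_1/p)-e(x_j/p)|\le2^{p-1}\|g\|.$$
The left side is at least $c\Delta^{p-1}$.

For (2), a clump of $f$ at distance at least $\frac14$ from all nodes of $f'$ would give $\|f-f'\|\ge cA$, by (1) and Lemma 3.1. So each clump of $f$ has a partner. Clumps have diameter at most $\frac14$, and those of one signal are at least $2$ apart. The pairing is therefore a bijection, and each pair fits in a unit interval. ∎

For $p=1$, Lemmas 3.3 and 3.1 show that $\|f-f'\|\le t\le c_2$ implies $|x_j'-x_j|<\frac14$ and $|a_j-a_j'e((x_j'-x_j)s)|\le Ct$ on $I$. Taking $s=0$ and $s=1$ proves Theorem 2.2 in this case.

## 4. Upper bounds

### 4.1. Overview of the proof

We bound the geometric mean of $|f|+\delta$ over the samples from below. Here $\delta$ is of order $n^{-O(1/N)}$, so fixed powers of $1/\delta$ are small compared with $n$.

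1. Each carrier vector $y$ has a rank $r$, defined through its approximate integer relations. Up to translation and powers of $1/\delta$, there are $n^r$ vectors of rank $r$.
2. The distribution of the phases $sy$ is nearly invariant in $r$ nontrivial directions. Differentiation in a suitable one removes $r$ carriers and keeps a fixed fraction of the norm.
3. The logarithmic derivative has bounded moments of every order $\alpha<1$. By a union bound, the differentiation increases the geometric mean by at most about $n^{r/N}$.

Each removed carrier therefore costs $n^{1/N}$, whatever the rank, and at most $q-1$ carriers are removed. In Subsection 4.5 we apply the same argument to many signals at once.

### 4.2. Geometric means over random samples

Let $s_1,\dots,s_N$ be independent and uniform in $I$. For $0<\delta\le\frac12$ put
$$\mathcal L(f)=\sum_{l=1}^N\log\big(|f(s_l)|+\delta\big).$$

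**Lemma 4.1.** *Consider a family of tuples of functions $(u_i,v_i)_{i\le J}$. Suppose it splits into $Z$ classes, within each of which the moduli of corresponding functions differ by at most $\delta$ on $I$. Suppose also that, for some $\alpha>0$, every tuple satisfies*
$$\mathbb E\prod_{i\le J}\Big(\frac{|v_i|+\delta}{|u_i|+\delta}\Big)^\alpha\le W.$$
*Then, with probability at least $1-e^{-t}$, every tuple satisfies*
$$\sum_{i\le J}\big(\mathcal L(v_i)-\mathcal L(u_i)\big)\le\alpha^{-1}(\log Z+N\log W+t)+2JN\log2.$$

*Proof.* For one tuple, the exponential of $\alpha$ times the left side has expectation at most $W^N$. Apply Markov's inequality to one representative of each class. Within a class, each of $|u_i|+\delta$ and $|v_i|+\delta$ changes by at most a factor of two. ∎

The moment bounds will come from the following estimate, proved in Appendix B.

**Lemma 4.2.** *Let $u(t)=\sum_\nu w_\nu e(\ell_\nu t)$ and $v(t)=\sum_\nu\ell_\nu w_\nu e(\ell_\nu t)$, with $w_\nu\in\mathbb C$ and rational $\ell_\nu\in[-1,1]$. For $0<\alpha<1$, the mean of $\big((|v|+\delta)/(|u|+\delta)\big)^\alpha$ over a period is at most $6/(1-\alpha)$.*

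### 4.3. Relations and admissible directions

Fix integers $\mu_0,H\ge1$. Constants in this subsection depend only on $\mu_0$.

**Definition 4.3.** For $y\in\mathbb R^\mu$ with $\mu\le\mu_0$, the set of *relations* of $y$ is
$$R(y)=\Big\{b\in\mathbb Z^\mu:\ \sum_\nu b_\nu=0,\ \ \|b\|_\infty\le H,\ \ |b\cdot y|\le H^{\mu_0}\Big\}.$$
The space of *admissible directions* is $V(y)=R(y)^\perp$. It is a rational subspace containing $\mathbf 1=(1,\dots,1)$. The *rank* of $y$ is $r(y)=\dim V(y)-1$.

**Lemma 4.4** (Counting). *The vectors $y\in[0,n]^\mu$ with $r(y)\le r$ split into at most $Cn^rH^{2\mu_0^2}\delta^{-\mu_0}$ classes, within each of which every difference $y_\nu-y_1$ varies by at most $\delta$.*

*Proof.* We may assume $r\le\mu-1$. Each such $y$ has $t=\mu-1-r$ independent relations $b^1,\dots,b^t$, and there are at most $CH^{\mu_0^2}$ choices for them. Fix one choice.

The $b^i$ define independent integer linear forms in $z=(y_\nu-y_1)_{\nu\ge2}$. Complete them by $r$ coordinates of $z$ to a nonsingular system. Its determinant has modulus at least one.

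Tile $\mathbb R^{\mu-1}$ by cubes of side $\delta$. On any cube containing one of our points $z$, the $t$ forms are bounded by $CH^{\mu_0}$ and the $r$ coordinates by $n+1$. These cubes thus have total volume at most $CH^{\mu_0t}n^r$. ∎

**Lemma 4.5** (Invariance). *Let $\Psi:I\times(\mathbb R/\mathbb Z)^\mu\to\mathbb R$ satisfy $\Psi(s,\theta+t\mathbf 1)=\Psi(s,\theta)$ for all $t$. Suppose that its sup norm and Lipschitz constant are at most $c_3H$, where $c_3=c_3(\mu_0)$ is small enough. Then*
$$\big|\mathbb E\,\Psi(s,sy+\ell)-\mathbb E\,\Psi(s,sy)\big|\le1\qquad\text{for all }\ell\in V(y).$$

*Proof.* Convolve $\Psi$ in each $\theta_\nu$ with the Jackson kernel of degree at most $H$. This kernel is a probability density with first absolute moment $O(1/H)$, so $\Psi$ changes by at most $Cc_3$. The result is $\sum_b\psi_b(s)e(b\cdot\theta)$, summed over the at most $(3H)^{\mu-1}$ vectors with $\sum b_\nu=0$ and $\|b\|_\infty\le H$. Each $\psi_b$ has sup norm and Lipschitz constant at most $c_3H$.

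The terms with $b\in R(y)$ are unchanged by the shift $\ell$. For the other terms $|b\cdot y|>H^{\mu_0}$, and integration by parts gives $|\mathbb E\,\psi_b(s)e(s\,b\cdot y)|\le c_3H^{1-\mu_0}$. The total difference is at most $Cc_3$. ∎

**Lemma 4.6.** *A rational subspace $V\subset\mathbb R^\mu$ of dimension $r\ge1$ has a basis of rational vectors in $[-1,1]^\mu$, each with one coordinate equal to $1$ and at least $r-1$ coordinates equal to $0$. If $\mathbf 1\in V$, these vectors sum to $\mathbf 1$.*

*Proof.* Write a rational basis as a $\mu\times r$ matrix. Multiply it on the right by the inverse of an $r\times r$ submatrix of largest absolute determinant. That submatrix becomes the identity, and by Cramer's rule all entries lie in $[-1,1]$. A vector of $V$ is determined by the $r$ selected coordinates, which gives the last claim. ∎

### 4.4. Proof of the upper bound for fixed samples

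**Proposition 4.7.** *Let $\frac12\le\alpha<1$, $0<\delta\le\frac12$ and $N\ge1$. With probability at least $1-e^{-N}$, for all $q\le k$ and all $f\in\mathcal X(k,q,n)$ with $\|f\|=1$,*
$$-\mathcal L(f)\le\frac{q-1}\alpha\log n+N_0\log\frac1\delta+CN\log\frac1{1-\alpha}.$$

*Proof.* Take $\mu_0=k$ and $H=\lceil C\delta^{-2}\rceil$ with $C$ large. For a configuration $u=\sum g_\nu e(y_\nu s)$ and a rational vector $\ell\in V(y)\cap[-1,1]^\mu$, put
$$D_\ell u=\sum_\nu\ell_\nu g_\nu(s)e(y_\nu s).$$

**Step 1: the cost of one differentiation.** Define
$$\Psi(s,\theta)=\left(\frac{|\sum\ell_\nu g_\nu(s)e(\theta_\nu)|+\delta}{|\sum g_\nu(s)e(\theta_\nu)|+\delta}\right)^\alpha.$$
We have $\Psi\le C/\delta$, and $\log\Psi$ is $C/\delta$-Lipschitz by Lemma 3.2. Hence $\Psi$ is $C\delta^{-2}$-Lipschitz, and Lemma 4.5 applies to every shift $t\ell$. Average over a period in $t$, and use Lemma 4.2 for each fixed $s$. This gives
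$$\mathbb E\Big(\frac{|D_\ell u|+\delta}{|u|+\delta}\Big)^\alpha\le1+\frac6{1-\alpha}.$$

Now discretize the carriers by Lemma 4.4, the envelopes by Lemma 3.2, and $\ell$ by a grid, all with precision $c\delta$. The pairs $(u,D_\ell u)$ with $r(y)=r$ then fall into at most
$$Cn^r\delta^{-4k^2-k}\,\delta^{-3k}\,\delta^{-k}\le Cn^r\delta^{-7k^2}\tag{4.1}$$
classes as in Lemma 4.1. Apply that lemma for each $r=1,\dots,k-1$, with $t=N+\log k$. Outside the exceptional events, all pairs with $r(y)\ge1$ satisfy
$$\mathcal L(D_\ell u)-\mathcal L(u)\le\frac{r(y)}\alpha\log n+14k^2\log\frac1\delta+CN\log\frac1{1-\alpha}.\tag{4.2}$$

**Step 2: rank zero.** Consider the configurations with $r(y)=0$ and $\|u\|\ge2^{-k}c_1$. Apply Lemma 4.1 to the pairs $(u,1)$, with exponent $1/k$ and the same $t$. By (3.2), (4.1) and $\mathcal L(1)\ge0$, all of them satisfy
$$-\mathcal L(u)\le7k^3\log\frac1\delta+CN.\tag{4.3}$$
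The $k$ exceptional events have total probability at most $e^{-N}$.

**Step 3: descent.** Start from the configuration $u=c_1f$ in (3.3), and note that $\mathcal L(f)\ge\mathcal L(c_1f)$.

Suppose the current configuration has rank $r\ge1$. Lemma 4.6, applied to $V(y)$, gives $u=\sum_{i=0}^rD_{\ell^i}u$, where each $\ell^i$ has at least $r$ zero coordinates. One summand has norm at least $\|u\|/(r+1)\ge2^{-r}\|u\|$. Replace $u$ by that summand, delete the carriers with $\ell^i_\nu=0$, and compute the rank of the remaining carrier vector. Repeat until the rank is zero.

At least one carrier always survives, so the ranks used sum to at most $q-1$. There are therefore at most $k-1$ steps, and the last configuration has norm at least $2^{-k}c_1$. Add (4.2) over the steps to (4.3), and use $14k^2(k-1)+7k^3\le N_0$. ∎

*Proof of Theorem 2.4(1).* Take $\alpha=\frac{1+\sigma}{2+\sigma}$ and $\delta=1/K_q$ in Proposition 4.7. Suppose that $\|f\|=1$ and $\max_S|f|\le\delta$. Then $\mathcal L(f)\le N\log(2\delta)$, so
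$$(N-N_0)\log\frac1\delta\le\frac{q-1}\alpha\log n+CN\log(2+\sigma).$$
Since $\sigma/\alpha\le\sigma+1$ and $N/(N-N_0)\le N_0+1$, we get $\log K_q\le(q-1)\sigma+C\log(2+\sigma)$. Here $C$ does not depend on $C_*$, and choosing $C_*>C$ gives a contradiction. ∎

*Proof of Theorem 2.5.* Use Theorem 2.4(1) for both $2q$ and $q$. Let $f,f'\in U$ differ by at most $2\epsilon$ on $S$. Their difference lies in $\mathcal X(2d,2q,n)$, so $\|f-f'\|\le2K_{2q}\epsilon\le c_2A$. By Lemma 3.3 it then lies in $\mathcal X(2d,q,n)$, so $\|f-f'\|\le2K_q\epsilon$. Theorem 2.2 and Proposition 2.3 finish the proof. ∎

### 4.5. Proof of the upper bound for adaptive samples

The first round need not identify the signal. It only has to confine the nodes to a set whose size does not depend on $n$. Recall that $A=\mathrm{SRF}^{1-p}\le1$, $k=2d$ and $q=d-p+1$.

**Proposition 4.8.** *Let $\gamma>0$ and $\epsilon\le c_\gamma A^2$. There is a set $S_1\subset I$ of at most $(q+\gamma)\log n/\log(A/\epsilon)+C_\gamma$ points with the following property. For any data on $S_1$, the nodes of all consistent signals lie in one union of at most $\epsilon^{-C_\gamma}$ unit intervals.*

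*Proof.* Constants here may depend on $\gamma$. Divide all signals and data by $dM$, and put $\delta=2\epsilon/(dM)$ and $\Lambda=\log(A/\delta)$. For small $c_\gamma$ we have $\log(1/\delta)\le2\Lambda$, and $\Lambda$ is as large as we wish. Each signal is now a configuration with $q$ carriers, one per clump, whose envelopes have norm at least $cA$.

Choose an integer $J$ and $\alpha\in[\frac12,1)$ with $\alpha^{-1}(1+1/J)q\le q+\gamma/2$. Use Definition 4.3 with $\mu_0=(J+1)q$ and $H=\lceil C\delta^{-J-1}\rceil$.

For signals $f_0,\dots,f_J$ with carrier vectors $y^0,\dots,y^J$, and for $1\le i\le J$, put
$$V_i=\{\ell\in\mathbb R^q:(0,\dots,0,\ell)\in V(y^0,\dots,y^i)\},\qquad r_i=\dim V_i.$$
Call the sequence *free* if all $r_i\ge1$. We first construct $S_1$ so that no free sequence is consistent with a single set of data.

**Step 1: counting and moments.** The vector $(y^0,\dots,y^i)$ has $q-r_i$ relations whose last blocks are independent. Pad them with zeros and collect them over $i$. By the block triangular structure, they are independent relations of $(y^0,\dots,y^J)$. Therefore
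$$r(y^0,\dots,y^J)\le q+\sum_ir_i.\tag{4.4}$$

For a free sequence, choose a basis vector $\ell^i\in V_i$ from Lemma 4.6. Put $u_i=f_i-f_0$, and let $v_i$ be $f_i$ with its $\nu$-th clump multiplied by $\ell^i_\nu$. Let
$$\Psi_i=\prod_{j=1}^i\Big(\frac{|v_j|+\delta}{|u_j|+\delta}\Big)^\alpha,\qquad\Psi_0=1.$$
As before, regard $\Psi_i$ as a function of $s$ and of independent phases for the carriers of $f_0,\dots,f_i$. Its sup norm and Lipschitz constant are at most $C\delta^{-J-1}$.

A shift of the phases by $t(0,\dots,0,\ell^i)$ affects only the last factor. Lemma 4.2 applies to that factor, with $f_0$ contributing a term constant in $t$. With Lemma 4.5 we obtain $\mathbb E\Psi_i\le1+\frac6{1-\alpha}\mathbb E\Psi_{i-1}$, and hence $\mathbb E\Psi_J\le C$.

By (4.4) and Lemmas 4.4 and 3.2, the tuples $(u_i,v_i)$ with a given value of $\sum r_i$ fall into at most $n^{q+\sum r_i}\delta^{-C}$ classes. Apply Lemma 4.1 to each of the boundedly many values. With probability at least $\frac12$, all free sequences satisfy
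$$\sum_i\big(\mathcal L(v_i)-\mathcal L(u_i)\big)\le\frac{q+\sum r_i}\alpha\log n+C\Lambda+CN.\tag{4.5}$$

**Step 2: excluding free sequences.** Since $\frac12+e^{-N}<1$, we can fix samples $S_1$ for which both (4.5) and the conclusion of Proposition 4.7 hold.

We have $v_i\in\mathcal X(k,q-r_i+1,n)$. One clump of $f_i$ appears unchanged in $v_i$, so $cA\le\|v_i\|\le q$ by Lemma 3.1. Thus $|v_i|+\delta\ge cA\,(|v_i|/\|v_i\|+\delta)$, and Proposition 4.7 gives
$$\mathcal L(v_i)\ge N\log A-\frac{q-r_i}\alpha\log n-C\Lambda-CN.$$
If $f_0,\dots,f_J$ are consistent with the same data, then $\mathcal L(u_i)\le N\log(2\delta)$. Insert both estimates into (4.5). The $r_i$ cancel, and division by $J$ leaves
$$N(\Lambda-C)\le(q+\gamma/2)\log n+C\Lambda.$$
For $c_\gamma$ small and $C_\gamma$ large, this fails when $N=\lfloor(q+\gamma)\log n/\log(A/\epsilon)+C_\gamma\rfloor$. We take this $N$.

**Step 3: confining the nodes.** Fix the data and a consistent signal $f_0$. Append consistent signals with $r_1\ge1$, $r_2\ge1$, and so on, for as long as possible. By Step 2 we reach an index $i\le J$ at which every consistent choice of $f_i$ has $r_i=0$.

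For each such choice there are $q$ relations whose last blocks form a nonsingular integer matrix $B$. They give $\|By^i+w\|_\infty\le H^{\mu_0}$, where $w$ is determined by the relations and the fixed vectors $y^0,\dots,y^{i-1}$. By Cramer's rule, $y^i$ is within $CH^{q+\mu_0}$ of $-B^{-1}w$. There are at most $(3H)^{\mu_0q}$ choices of the relations, and $H\le\epsilon^{-C}$. ∎

**Lemma 4.9.** *Let $Y$ be a union of $Z\ge1$ unit intervals, and let $N\ge8k^2$. There is a set $S\subset I$ of at most $N$ points such that $\|f\|\le CZ^{2k^2/N}\max_S|f|$ for all sums $f$ with at most $k$ terms and frequencies in $Y$.*

*Proof.* Let $\|f\|=1$. By (3.3) and Lemma 3.2, the functions $c_1f$ fall into at most $CZ^k\delta^{-4k}$ classes of diameter $\delta$. By (3.2) and Lemma 4.1, some choice of samples satisfies
$$-\mathcal L(c_1f)\le k^2\log Z+4k^2\log(1/\delta)+CN$$
for all such $f$. If $\max_S|f|\le\delta$, this yields $\frac N2\log\frac1\delta\le k^2\log Z+CN$. That inequality is false for $\delta=cZ^{-2k^2/N}$ with $c$ small. ∎

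*Proof of Theorem 2.8(1).* Since $\mathrm{SRF}^{1-2p}\le A^2$, Proposition 4.8 applies. We use $S_1$ as the first round.

For the second round, apply Lemma 4.9 with $Z\le\epsilon^{-C_\gamma}$. A number of samples depending only on $\gamma,d,m,M$ makes $Z^{2k^2/N}\le\epsilon^{-1/4}$. Any two signals consistent with both rounds then satisfy $\|f-f'\|\le C\epsilon^{3/4}\le c_2A$, provided $c_\gamma$ is small. By Lemma 3.3, the nodes of all these signals lie in one union of $2q$ unit intervals.

For the third round, apply Lemma 4.9 with $Z=2q$ and $N=8k^2$. Any two signals consistent with all the data now satisfy $\|f-f'\|\le C\epsilon$. Return any of them, and apply Theorem 2.2. ∎

## 5. Lower bounds

All the examples come from one construction.

**Lemma 5.1** (Virtual collision). *Let $S$ have $N\ge2$ points, and let $0<b\le X$. There are $x\in[b,X]$ and $|\zeta|=1$ such that $|e(xs)-\zeta|\le2\pi(b/X)^{1/(N-1)}$ for all $s\in S$.*

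*Proof.* By Dirichlet's theorem there is an integer $1\le j\le X/b$ such that each $jb(s_l-s_1)$, $2\le l\le N$, is within $(b/X)^{1/(N-1)}$ of an integer. Take $x=jb$ and $\zeta=e(xs_1)$. ∎

*Proof of Theorem 2.4(2).* Take $b=1$, $X=n/q$ and $f(s)=(e(xs)-\zeta)^{q-1}$. Then $\|f\|=2^{q-1}$, while $|f|\le Cn^{-(q-1)/(N-1)}$ on $S$. ∎

In the remaining proofs we use Lemma 5.1 with $b=\rho+1$ and $X=n/(3d)$.

*Proof of Theorem 2.6.* We have $|e(xs)-\zeta|\le\vartheta:=Cn^{-1/(N-1)}$ on $S$. In each case we exhibit two signals and apply Proposition 2.3. Put $a=(m+M)/2$.

(1) Write $(z-\zeta)^{d-p}=\sum_i\beta_iz^i$, so that $1\le|\beta_i|\le2^d$. Place the cluster at $1+2(j-1)\Delta$, $j\le p$, and the other nodes at $1+ix$, $1\le i\le d-p$. For $0\le i\le d-p$, give the node $1+ix$ the amplitude $a\beta_i/|\beta_i|$. Give the remaining nodes the amplitude $a$. This signal is interior to $U$.

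Adding $t\beta_i$ to the amplitude at $1+ix$, for every $i$, changes the data by at most $t\vartheta^{d-p}$. Moving each of these nodes by $t|\beta_i|$ instead changes the data by
$$2\pi\mathrm i\,a\,t\,s\,e(s)\,(e(xs)-\zeta)^{d-p}+O(t^2).$$
In both cases take $t=c\,\epsilon\,\vartheta^{p-d}$, with $\epsilon$ small.

(2) Put $\eta_j=2(j-1)\Delta$, and let $w\in[0,1]$. Place the cluster at $1+\eta_j$ and the other nodes at $1+i(x+w)$, all with amplitude $a$. Let $\phi_j,\psi_j$ be the real Hermite basis polynomials of degree at most $2p-1$, for values and derivatives at $\eta_1,\dots,\eta_p$.

Add $t\bar\zeta$ to $a_{p+1}$. For $j\le p$, subtract $t\phi_j(w)$ from $a_j$ and $t\psi_j(w)/a$ from $x_j$. Up to $O(t\vartheta)$ and terms of order $t^2$, the data change by $t\,e(s)$ times the Hermite remainder of $\eta\mapsto e(\eta s)$ at $w$. For small $t$ the change is therefore at most
$$Ct\Big(\vartheta+\prod_j|w-\eta_j|^2\Big).$$
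The amplitude $a_1$ changes by $t\phi_1(w)$, where
$$\phi_1(w)=\Big(1+2w\sum_{j\ge2}\eta_j^{-1}\Big)\prod_{j\ge2}\Big(1-\frac w{\eta_j}\Big)^2.$$
Let $w_0=n^{-1/(2p(N-1))}$. Take $w=w_0$ if $w_0\ge4p\Delta$, and $w=0$ otherwise. In both cases the data change by at most $Ctw_0^{2p}$, and $\phi_1(w)\ge c(w_0/\Delta)^{2p-1}$. Choose $t=c\,\epsilon\,w_0^{-2p}$.

(3) Expand $m(e(xs)-\zeta)^{2d-1}=f-f'$, where $f$ collects the even powers of $e(xs)$ and $-f'$ the odd ones. Both signals lie in $U$. They differ by at most $m\vartheta^{2d-1}\le2\epsilon$ on $S$, while corresponding nodes differ by $x\ge2$. ∎

*Proof of Theorem 2.8(2).* Put $\Lambda=\log(cn)/\log(C/\epsilon)$, with $c$ small and $C$ large. We may assume $q'\ge1$ and $cn>1$. Let $f^c$ be a fixed admissible cluster in $[0,\frac14]$ if $p\ge2$, and let $f^c=0$ if $p=1$.

Answer the first $N_1=\lceil(q'-1)\Lambda\rceil$ queries by $f^c(s)$. If the scheme stops sooner, add arbitrary queries. Since $N_1-1\le(q'-1)\Lambda$, Lemma 5.1 provides $x,\zeta$ such that, at all these points,
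$$m|e(xs)-\zeta|^{q'-1}\le m(2\pi)^{q'-1}(cn)^{-1/\Lambda}\le\epsilon.$$
If $N_1\le1$, any $x\in[b,X]$ will do, with a suitable $\zeta$. Hence all the signals
$$f_t(s)=f^c(s)+m\,e(ts)\,(e(xs)-\zeta)^{q'-1},\qquad t\in2\mathbb Z\cap[n/3,2n/3],$$
belong to $U$ and are consistent with the answers. There are at least $cn$ of them.

At any later query $s$, the values $f_t(s)$ lie on one circle of radius at most $2^dm$. Cover it by at most $C/\epsilon$ discs of radius $\epsilon$, and answer with the centre of a disc containing the most surviving candidates. After fewer than $\Lambda$ such queries at least two candidates survive, and their last nodes differ by at least $2$. The scheme therefore needs at least $N_1+\Lambda\ge q'\Lambda$ queries. ∎

## Appendix A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* After a modulation, $Q=[0,w]$ with $w\le k$. By (3.1), $|f(s)|\le C(1+|s|)^{k-1}\|f\|$ on $\mathbb R$.

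Let $\widehat\varphi$ be the convolution of the indicator of $[-\frac18,w+\frac18]$ with a fixed smooth probability density supported in $(-\frac18,\frac18)$. Then $f_Q=f*\varphi$. Moreover $|\varphi^{(i)}(s)|\le C(1+|s|)^{-k-1}$ for $0\le i\le k$, uniformly in $w$. Hence
$$\|f_Q^{(i)}\|\le C\|f\|,\qquad0\le i\le k.\tag{A.1}$$
The case $i=0$ is the lemma. ∎

*Proof of Lemma 3.2.* By (A.1) with $Q=[0,k]$, the derivatives of an envelope up to order $k$ are bounded by $C$ on $I$. This gives the Lipschitz bound.

Every $g\in\mathcal G_j$ solves an equation $\prod_{i=1}^j\big(\frac d{ds}-2\pi\mathrm i\xi_i\big)g=0$ with $\xi\in[0,k]^j$, and its initial data $g(0),\dots,g^{(j-1)}(0)$ are bounded by $C$. These $3j$ real parameters range over a fixed box. The solution is given by the exponential of the companion matrix, so it is a Lipschitz function of the parameters, with values in $C(I)$. Divide the box into cubes of side $c\delta$. ∎

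## Appendix B. Proof of Lemma 4.2

We have $v=u'/(2\pi\mathrm i)$, so we may assume $u\not\equiv0$. Let $D$ be a common denominator of the $\ell_\nu$, and put $z=e(t/D)$. Then $u=z^{-D}G(z)$ for a polynomial $G$ of degree at most $2D$. Let $z_j$ be its roots, and let $D'$ of them lie outside the closed unit disc. Then
$$\frac vu=\frac{zG'(z)}{D\,G(z)}-1=h_1(1/z)-h_2(z)+\Big(\frac{D'}D-1\Big),$$
where
$$h_1(z)=\frac1D\sum_{|z_j|\le1}\frac1{1-z_jz},\qquad h_2(z)=\frac1D\sum_{|z_j|>1}\frac1{1-z/z_j}.$$
Each $h_i$ is either zero, or holomorphic in the unit disc with positive real part and $0<h_i(0)\le2$.

We now use the classical Kolmogorov–Smirnov argument. In the disc, $\cos(\pi\alpha/2)\,|h_i|^\alpha\le\operatorname{Re}h_i^\alpha$. By the mean value property and Fatou's lemma, the mean of $|h_i|^\alpha$ on the unit circle is at most $2/\cos(\pi\alpha/2)\le2/(1-\alpha)$.

Finally, $|D'/D-1|\le1$ and $(|v|+\delta)/(|u|+\delta)\le1+|v/u|$. By subadditivity of $t\mapsto t^\alpha$, the required mean is at most $2+4/(1-\alpha)\le6/(1-\alpha)$. ∎
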